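# Arbitrarily Weak Gaussian Correlation Breaks the Irrepresentable Condition for Every Tensor-Product Penalty on a Dense Centered Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract**: The Specification LASSO of Dong, Ge, Li and Su (2026) expands main effects in a basis and interactions in its tensor square. Its selection theory assumes an irrepresentable condition while the truncation order $K$ diverges. We ask whether a better basis or penalty can secure this condition for all specifications. For two Gaussian covariates with correlation $0<|\rho|<1/\sqrt5$, no tensor-product penalty can. The worst-case population irrepresentability index tends to infinity for every dense centered sieve, every norm on it, every associated tensor norm and every interaction weight. Under a mild normalization, this holds for all $\rho\ne0$. Arbitrary Hilbert norms on the interactions also fail, with limiting index at least $2^{1/4}$. For Hermite polynomials and a single main effect, the LASSO's condition first breaks near $K=1/(4\rho^2)$. For that sieve and $0<\rho^2\le1/5$, the worst-case variance of an estimated main effect grows with $K$ at the exact exponential rate $(1+3\rho^2)/(1-\rho^2)$.

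## 1 Introduction

A researcher who has found the relevant covariates must still decide how they enter the regression. A covariate may act alone, through an interaction, or in both ways. A common strategy expands main effects in a basis, expands interactions in products of the same functions, and lets a sparsity penalty decide.

Dong, Ge, Li and Su (2026), henceforth DGLS, develop this strategy for covariates with unbounded support. Their Theorem 4.1 asserts sign consistency of the first step of their Specification LASSO (S-LASSO) as $K\to\infty$. It assumes an irrepresentable condition on the expanded design. Their Appendix D.3 studies this condition by simulating Gaussian covariates, and finds that expansion does little harm.

We show that the picture changes as $K$ grows. The source of the difficulty is simple.

**Example 1.1.** Let $X_1,X_2$ be standard normal with correlation $\rho>0$, and let $f$ have mean zero and support in $[t,\infty)$. When $t$ is large, $X_2$ is almost always positive where $f(X_1)\neq0$. The main effect $f(X_1)$ and the pure interaction $f(X_1)\operatorname{sign}(X_2)$ then nearly coincide.

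This example does not settle the matter. A penalty could make tail functions expensive, use a basis adapted to $\rho$, or weight interactions differently. Our main theorem rules out all such repairs within the class of tensor-product penalties on dense centered sieves, when $0<\rho^2<1/5$.

**Literature Review**

Zhao and Yu (2006) and Zou (2006) showed that an irrepresentable condition governs selection by the LASSO. Bach (2008) obtained the group version, and Lee, Sun and Taylor (2015) treated more general penalties. Ravikumar et al. (2009) assume a condition of this kind for additive models, as do Radchenko and James (2010) for nonlinear interactions. Lin and Zhang (2006) prove that COSSO recovers the model structure on a tensor-product design. Mak and Wu (2019) show that the LASSO can fail for a particular dictionary of binary conditional effects.

For additive dictionaries, Guo and Zhang (2022) prove that Gaussian eigenvalue bounds survive nonlinear expansion. Stability results that include interactions usually require a density bounded above and below; see Stone (1994) and Ferrere et al. (2026). Hooker (2007) stresses that decompositions based on a product measure extrapolate under dependence, which is the effect in Example 1.1. The function $\chi$ in our proofs is the variance factor of marginal integration (Linton and Nielsen, 1995). We know of no earlier lower bound for separating main effects from interactions that holds across bases and penalties.

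We make three contributions. First, we prove that the irrepresentability index diverges for all tensor-product penalties in the setting above. The proof composes the conditions for three pairs of competing components into one operator, whose spectral radius depends on neither basis nor penalty. Second, we obtain lower bounds for penalties without tensor structure. Third, we quantify the breakdown for Hermite polynomials, including a bound that applies to adaptive procedures.

Section 2 gives the model and Section 3 the estimators. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Model Setup

### 2.1 Main Effects and Interactions

Let $(X_1,X_2)$ have the bivariate normal law $\mathbb P$ with standard marginals $\gamma$ and correlation $\rho\in(-1,1)$. We observe $n$ independent copies of $(X_1,X_2,Y)$, where

$$Y=\theta+m_1(X_1)+m_2(X_2)+m_3(X_1,X_2)+\epsilon$$

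and $\epsilon\sim N(0,\sigma^2)$ is independent of the covariates. The *specification* is $\mathcal S=\{j:m_j\ne0\}$. As in DGLS, an interaction may appear without its main effects. Linear terms are included in $m_1$ and $m_2$.

The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $\gamma$, and $\|\cdot\|_{\mathbb P}$ is the norm of $L^2(\mathbb P)$. A function is *centered* if its $\gamma$-mean is zero.

### 2.2 Parameterization

Let $V_K$ be a finite-dimensional space of centered functions with finite moments of all orders. We take $m_1,m_2\in V_K$ and $m_3\in V_K\otimes V_K$. The corresponding subspaces of $L^2(\mathbb P)$ are $U_1,U_2,U_3$. They and the constants are linearly independent, since they are orthogonal under the equivalent measure $\gamma\otimes\gamma$.

The *polynomial sieve* is $V_K=\operatorname{span}(h_1,\dots,h_K)$, where the $h_k$ are the orthonormal Hermite polynomials of $\gamma$. This is the polynomial dictionary in Section 2.2 of DGLS, with the weight matched to the marginals and duplicate columns removed.

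***Remark.*** A common monotone transformation of the covariates can be absorbed into $V_K$, so population ranks are covered. Further covariates only add constraints. Our lower bounds therefore apply to any design that contains such a pair.

## 3 Estimation

Let $\Omega_1=\Omega_2=\Omega$ be a norm on $V_K$, and let $\Omega_3$ be a norm on $V_K\otimes V_K$. The sieve and the norms may depend on $K$ and $\rho$, but not on the data. The estimator minimizes

$$\frac1{2n}\sum_{i=1}^n\{Y_i-\theta-m_1(X_{1i})-m_2(X_{2i})-m_3(X_{1i},X_{2i})\}^2+\lambda\sum_{j=1}^3\Omega_j(m_j).\tag{1}$$

Taking $\ell_1$ norms of coefficients gives Step 1 of S-LASSO, with an unpenalized intercept.

Given $\mathcal S$, $j\notin\mathcal S$ and $g\in U_j$, write the $L^2(\mathbb P)$ projection of $g$ on $\mathbb R+\sum_{i\in\mathcal S}U_i$ as a constant plus $\sum_{i\in\mathcal S}g_i$, with $g_i\in U_i$.

**Definition 3.1.** The *irrepresentability index* is

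$$\kappa_K=\max_{\mathcal S}\ \max_{j\notin\mathcal S}\ \max_{\Omega_j(g)=1}\ \sum_{i\in\mathcal S}\Omega_i(g_i).$$

For $\ell_1$ norms, this is the population version of $\|V_{21}V_{11}^{-1}\operatorname{sign}(\beta)\|_\infty$ in Assumption 3 of DGLS, maximized over specifications and signs. The next result is of a standard type (Zhao and Yu, 2006; Bach, 2008). We include a proof for general norms.

**Proposition 3.1.** *Fix $K$ and let $n\to\infty$.*

*(a) Suppose $\kappa_K<1$, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. In every model, the estimator is consistent and has the correct specification with probability tending to one.*

*(b) Suppose $\kappa_K>1$ and $0<\eta<(1-1/\kappa_K)/2$. There is a model in which, with probability at least $1/2-o(1)$, no $\lambda\ge0$ gives a minimizer with the correct specification and*
$$\sum_j\Omega_j(\widehat m_j-m_j)\le\eta\sum_j\Omega_j(m_j).$$

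## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1** (dense sieve). For every $1\le p<\infty$ and every centered $f\in L^p(\gamma)$, we have $\inf_{g\in V_K}\|f-g\|_p\to0$.

***Remark.*** This holds for the polynomial sieve. After centering, it also holds for trigonometric, Legendre, Haar and equally spaced spline bases in the ranks.

**Assumption 2** (tensor-product penalty). $\Omega_3=\omega_K\Omega_\otimes$, where $\omega_K>0$ is arbitrary and

$$\Omega_\otimes(f\otimes g)\le\Omega(f)\Omega(g),\qquad |(\ell\otimes\ell')w|\le\Omega^*(\ell)\,\Omega^*(\ell')\,\Omega_\otimes(w)$$

for all $f,g\in V_K$, $w\in V_K\otimes V_K$ and linear functionals $\ell,\ell'$. Here $\Omega^*$ is the dual norm.

***Remark.*** This is the usual definition of a reasonable cross norm. It covers the $\ell_1$ norm in any product basis, with any product weights. It also covers the group LASSO on such coefficients, the tensor-product kernel norms of COSSO, and the nuclear norm.

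**Assumption 3** (normalization; used only in Theorem 4.1(b)). $\Omega(f)\ge\|f\|_2$ on $V_K$. Moreover, some $f_K\in V_K$ converge in $L^2(\gamma)$ to a nonzero limit and satisfy $\sup_K\Omega(f_K)<\infty$.

***Remark.*** This holds for the $\ell_1$ norm on the first $K$ elements of any fixed normalized basis.

### 4.2 Selection Inconsistency

**Theorem 4.1** (Tensor-Product Penalties). *Under Assumptions 1 and 2, $\kappa_K\to\infty$ in each of the following cases:*

*(a) $0<\rho^2<1/5$;*

*(b) $\rho\ne0$ and Assumption 3 holds.*

***Remark.*** At $\rho=0$ the three blocks are orthogonal, so $\kappa_K=0$ for every $K$. The limiting index thus jumps from zero to infinity. By Proposition 3.1, every sufficiently large $K$ admits a model in which no tuning rule makes (1) consistent for both estimation and specification. That model may depend on $K$.

***Remark.*** The proof uses only the specifications $\{1\}$ and $\{2,3\}$, which satisfy weak heredity. If strong heredity is known to hold, the second is excluded and a large $\omega_K$ prevents false interactions.

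***Remark.*** The default dictionary of DGLS consists of uncentered Hermite functions $\phi_k$, so Theorem 4.1 does not apply to it. Its $\ell_1$ index diverges for an easier reason, even at $\rho=0$. By density, the projections $\theta_K+w_K$ of $\phi_0(X_1)$ on the constants and interactions converge to $\phi_0(X_1)$. If the coefficients of $w_K$ had bounded $\ell_1$ norms along a subsequence, then $w_K$ would be bounded in $L^2(\mathbb R^2)$ and $\theta_K$ would be bounded. Fatou's lemma would put $\phi_0(x)-\theta$ in $L^2(\mathbb R^2)$ for some $\theta$, which is false.

To treat penalties without tensor structure, define the *variance inflation factor* $\mathcal V_K$ by

$$\mathcal V_K^{-1}=\min_{f\in V_K,\ \|f\|_2=1}\ \min_{G\in\mathbb R+U_2+U_3}\|f(X_1)-G\|_{\mathbb P}^2 .$$

For least squares on all three blocks, $\sigma^2\mathcal V_K$ is the largest asymptotic variance of $\sqrt n\langle\widehat m_1-m_1,f\rangle$ over unit $f\in V_K$.

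**Theorem 4.2** (General Penalties). *Let $\rho\ne0$ and let Assumption 1 hold.*

*(a) For all norms $\Omega$ and $\Omega_3$, $\kappa_K^2\ge1-1/\mathcal V_K$. Moreover, $\mathcal V_K\to\infty$.*

*(b) If each $\Omega_3$ is a Hilbert norm, then $\liminf_K\kappa_K\ge2^{1/4}$.*

***Remark.*** By (a), no choice of norms keeps a fixed irrepresentability margin. Part (b) includes the standard deviation under $\mathbb P$, which is the population form of the standardized group LASSO penalty.

Dependence by itself does not cause these failures.

**Proposition 4.3.** *Let $X_1,X_2$ have a common marginal $\mu$ and a density $c$ with respect to $\mu\otimes\mu$, where $|c-1|\le\delta<1$. Use the norms of $L^2(\mu)$ and $L^2(\mu\otimes\mu)$ on any $\mu$-centered sieve. Then $\kappa_K\le\sqrt2\,\delta/(1-\delta)$ for every $K$.*

***Remark.*** For Gaussian covariates winsorized at a fixed level, one can take $\delta\to0$ as $\rho\to0$. If the regression depends only on the winsorized values, sufficiently weak correlation is then harmless at every order.

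### 4.3 Sharp Results for Hermite Polynomials

Consider the polynomial sieve with unweighted $\ell_1$ penalties. Suppose $m_2=m_3=0$, and let all $K$ coefficients of $m_1$ be nonzero, with signs $\varsigma_j$. The population quantity in Assumption 3 of DGLS is

$$I_K(\varsigma)=\max_Z\Big|\sum_{j=1}^K\varsigma_j\operatorname{Cov}(Z,h_j(X_1))\Big|,$$

where $Z$ ranges over $h_d(X_2)$ and $h_k(X_1)h_d(X_2)$, $1\le k,d\le K$.

**Theorem 4.4** (Breakdown Order).

*(a) If $K\rho^2<1/4$, then $I_K(\varsigma)\le2|\rho|\sqrt K<1$ for every $\varsigma$.*

*(b) If $K\ge3$ and all signs are positive, then $I_K(\varsigma)\ge|\rho|(\sqrt K+\sqrt{K-1})$. This exceeds one when $(K-1)\rho^2\ge1/4$.*

*(c) If $K\rho^2>1$, then $I_K(\varsigma)>1$ for every $\varsigma$.*

***Remark.*** Take $\rho=0.2$, close to the 95th percentile of the correlations reported by DGLS. Every sign pattern passes for $K\le6$. The positive pattern fails from $K=7$, and every pattern fails from $K=26$.

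**Theorem 4.5** (Variance Inflation). *For the polynomial sieve and $\rho\neq0$, there are $c_0,C_0>0$, depending only on $\rho$, such that*

$$\frac{c_0}K\Big(\frac{1+2\rho^2}{1-\rho^2}\Big)^K\le\mathcal V_K\le C_0\Big(\frac{1+3\rho^2}{1-\rho^2}\Big)^K .$$

*If $\rho^2\le1/5$, the upper bound has the exact exponential rate:*

$$\mathcal V_K\ge\frac{c_0}{K^{3/2}}\Big(\frac{1+3\rho^2}{1-\rho^2}\Big)^K .$$

***Remark.*** When all blocks are active, the smallest eigenvalue of the population Gram matrix is at most $1/\mathcal V_K$. Hence Assumption 2(c) of DGLS also fails for this sieve as $K\to\infty$.

***Remark.*** An adaptive second step can delete false positives, and Theorems 4.1, 4.2 and 4.4 do not cover it. Theorem 4.5 constrains every procedure. Let $f$ and $G$ attain the minimum defining $\mathcal V_K$, and let $\beta>0$. The model $\beta f(X_1)$ has a first main effect of norm $\beta$, while the model $\beta G$ has none. Their Kullback–Leibler divergence is $n\beta^2/(2\sigma^2\mathcal V_K)$. By Pinsker's inequality, every procedure misspecifies one of them with probability at least

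$$\frac12-\frac{\beta}{4\sigma}\sqrt{\frac n{\mathcal V_K}}.$$

## 5 Conclusion

Under weak Gaussian correlation, no tensor-product penalty on a dense centered sieve satisfies the irrepresentable condition for all specifications at large truncation orders. A guarantee of that form must give something up, for instance by bounding $K$, restricting the tails, or imposing strong heredity.

We leave three questions open. Is Assumption 3 needed when $\rho^2\ge1/5$? What is the exact rate of $\mathcal V_K$ when $\rho^2>1/5$? Can an interaction norm that is neither a tensor norm nor a Hilbert norm keep $\kappa_K<1$, necessarily with a vanishing margin?

## Appendix A: Technical Lemmas

Write $s=\rho^2$, and let $\operatorname{spr}$ denote spectral radius. We use four standard facts.

- **(F1)** In finite dimensions, the spectral radius is at most the operator norm induced by any norm.
- **(F2)** If $T_K\to T$ in operator norm and $T$ is compact, then $\operatorname{spr}(T)\le\liminf\operatorname{spr}(T_K)$. This follows from the stability of isolated eigenvalues (Kato, 1976, Section IV.3).
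- **(F3)** A trace-class operator with eigenvalues $\lambda_j$ and singular values $s_j$ has trace $\sum\lambda_j$, and $\sum|\lambda_j|^p\le\sum s_j^p$ for all $p>0$. These are the theorems of Lidskii and Weyl (Gohberg and Krein, 1969).
- **(F4)** If $A$ is Hermitian and $D$ is any matrix of the same size, their eigenvalues can be ordered so that $\sum|\lambda_j(A)-\lambda_j(D)|^2\le2\|A-D\|_{\rm HS}^2$ (Kahan, 1975).

By Mehler's formula, the density of $\mathbb P$ with respect to $\gamma\otimes\gamma$ is

$$c(x,y)=\sum_{k\ge0}\rho^kh_k(x)h_k(y)=\frac1{\sqrt{1-s}}\exp\Big\{-\frac{s(x^2+y^2)-2\rho xy}{2(1-s)}\Big\}.$$

Let $Mg(x)=\int c(x,y)g(y)\,d\gamma(y)$. This conditional expectation is self-adjoint, contracts every $L^p(\gamma)$, and satisfies $Mh_k=\rho^kh_k$.

For $s<1/2$, Gaussian integration gives

$$\chi(x):=\int\frac{d\gamma(y)}{c(x,y)}=\frac{1-s}{\sqrt{1-2s}}\exp\Big(\frac{sx^2}{1-2s}\Big).$$

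For $s\ge1/2$, $\chi=\infty$. When $s<1/2$, let $\pi=N(0,1-2s)$, which is proportional to $\gamma/\chi$, and set $Jf=f-\int f\,d\pi$. The operator $J$ is bounded on $L^2(\gamma)$.

Let $\Pi_K$ and $\Pi$ be the orthogonal projections of $L^2(\gamma)$ on $V_K$ and on the centered functions. Under Assumption 1, $\Pi_K\to\Pi$ strongly. Put $\iota f=f(X_1)$. Let $R_K$ be the orthogonal projection of $L^2(\mathbb P)$ on $(\mathbb R+U_2+U_3)^\perp$.

**Lemma A.1.** *Under Assumption 1, $R_K$ converges strongly to an orthogonal projection $R$. If $s\ge1/2$, then $R=0$. If $s<1/2$, then*

$$R\iota f=\frac{u(x)}{c(x,y)},\qquad u=\frac{Jf}{\chi}.$$

***Proof.*** Let $\mathcal Z$ be the closed span of $1$, $b(y)$ and $a(x)b(y)$, over centered $a,b\in L^4(\gamma)$. Each space $\mathbb R+U_2+U_3$ lies in $\mathcal Z$. By Assumption 1 and Hölder's inequality, these spaces approximate every element of $\mathcal Z$. Thus $R_K$ converges strongly to the projection on $\mathcal Z^\perp$.

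Let $F\in\mathcal Z^\perp$. Then $Fc\in L^1(\gamma\otimes\gamma)$ annihilates $a(x)b(y)$ for all bounded $a$ and all bounded centered $b$. Hence $Fc=u(x)$ almost everywhere, for some $u$. Orthogonality to constants makes $u$ centered, and $\|F\|_{\mathbb P}^2=\int u^2\chi\,d\gamma$. Conversely, every centered $u$ with $\int u^2\chi\,d\gamma<\infty$ gives $u/c\in\mathcal Z^\perp$.

If $s\ge1/2$, only $u=0$ qualifies. Otherwise $u=Jf/\chi$ qualifies. For every qualifying $u'$,

$$E\Big[\Big(\iota f-\frac uc\Big)\frac{u'}c\Big]=\int(f-u\chi)\,u'\,d\gamma=0,$$

because $f-u\chi$ is constant. ∎

**Lemma A.2.** *Let $s<1/5$, and define*

$$H_qF(z)=\iint c(z,x)\,q(y)\,F(x,y)\,d\gamma(x)\,d\gamma(y).$$

*There are finite $p_0\ge2$ and $C$ such that $H_q:L^2(\mathbb P)\to L^2(\gamma)$ satisfies $\|H_q\|_{\rm HS}\le C\|q\|_{p_0}$.*

***Proof.*** The kernel with respect to $\mathbb P$ is $c(z,x)q(y)/c(x,y)$. Also,
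$$\int c(z,x)^2d\gamma(z)=(1-s^2)^{-1/2}e^{sx^2/(1+s)}.$$
Therefore $\|H_q\|_{\rm HS}^2=\int q^2W\,d\gamma$, where

$$W(y)=(1-s^2)^{-1/2}\int\frac{e^{sx^2/(1+s)}}{c(x,y)}\,d\gamma(x).$$

Integrating first in $y$ shows that $\int W\,d\gamma<\infty$ when

$$\frac s{1+s}+\frac s{1-2s}<\frac12,$$

that is, when $s<1/5$. The Gaussian integral $W$ then has the form $Ce^{by^2}$ with $b<1/2$. So $W\in L^p(\gamma)$ for some $p>1$, and Hölder's inequality completes the proof. ∎

**Lemma A.3.** *Let $0<s<1/5$, and set*

$$\psi_t(x)=\frac1{\chi(x)}\int\frac{c(t,y)}{c(x,y)}\,d\gamma(y),\qquad T_t=\Pi M(1-\psi_t)J,$$

*where functions act by multiplication. Then $t\mapsto\psi_t$ is continuous in the supremum norm, each $T_t$ is trace class, and $\operatorname{spr}(T_t)\to\infty$ as $t\to\infty$.*

***Proof.*** The ratio $c(t,y)/c(x,y)$ is the exponential of a linear function of $y$. Integration gives

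$$\psi_t(x)=\frac{\sqrt{1-2s}}{1-s}\exp(-a_1x^2-a_2tx+a_3t^2),$$

$$a_1=\frac{s^2}{2(1-2s)(1-s)^2},\qquad a_2=\frac s{(1-s)^2},\qquad a_3=\frac{s^2}{2(1-s)^2}.$$

All three constants are positive. Continuity follows, as does $\|1-\psi_t\|_\infty\le Ce^{Ct^2}$. The singular values of $T_t$ therefore satisfy

$$s_j(T_t)\le Ce^{Ct^2}|\rho|^j,\qquad j\ge0.\tag{A-1}$$

Since $J\Pi=J$, the trace of $T_t$ equals that of $M(1-\psi_t)J$. For bounded $\varphi$,

$$\operatorname{tr}(M\varphi J)=\int\varphi(x)c(x,x)\,d\gamma(x)-\int M\varphi\,d\pi=\frac1{1-\rho}\int\varphi\,dN(0,v_1)-\int\varphi\,dN(0,v_2),$$

where $v_1=(1+\rho)/(1-\rho)$ and $v_2=1-2s^2$. Equality of these variances would require $\rho^3(\rho-1)=1$, which is impossible for $|\rho|<1/2$.

Next, $\int\psi_t\,dN(0,v)$ is a positive constant, depending on $v$, times

$$\exp\Big\{\Big(a_3+\frac{a_2^2v}{2(1+2a_1v)}\Big)t^2\Big\}.$$

The coefficient of $t^2$ is strictly increasing in $v$, so the contributions of $v_1$ and $v_2$ cannot cancel. Hence $|\operatorname{tr}T_t|\ge e^{a_3t^2}$ for large $t$.

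By (F3) and (A-1), for $0<p<1$,

$$e^{a_3t^2}\le\operatorname{spr}(T_t)^{1-p}\sum_js_j(T_t)^p\le\operatorname{spr}(T_t)^{1-p}\,\frac{C^pe^{pCt^2}}{1-|\rho|^p}.$$

Choosing $p<a_3/C$ proves the claim. ∎

**Lemma A.4.** *Let $\rho\ne0$ and let Assumption 1 hold. Let $P_K$ be the orthogonal projection on $\mathbb R+U_3$, and put $A_K=\Pi_K\iota^*P_K\iota$ on $V_K$. For every $N$ and $\varepsilon>0$, the symmetric operator $A_K$ eventually has at least $N$ eigenvalues above $1-\varepsilon$.*

***Proof.*** Put $b(y)=\operatorname{sign}(\rho y)$, and let $\Phi$ be the standard normal distribution function. If $f$ is supported in $[t,\infty)$, then

$$\|f(X_1)-f(X_1)b(X_2)\|_{\mathbb P}^2\le4\Phi\big(-|\rho|t/\sqrt{1-s}\big)\|f\|_2^2 .$$

Choose $t$ so that the factor is below $\varepsilon/2$. Take $N$ bounded, centered, orthonormal functions supported in $[t,\infty)$. Approximate them and $b$ in $L^4(\gamma)$ by elements of $V_K$. For large $K$, this gives an $N$-dimensional subspace of $V_K$ whose nonzero elements satisfy

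$$\|f\|_2^2-\langle f,A_Kf\rangle=\|(I-P_K)\iota f\|_{\mathbb P}^2<\varepsilon\|f\|_2^2.$$

The min–max principle gives the result. ∎

## Appendix B: Proofs

### B.1 Proof of Proposition 3.1

For fixed $K$, empirical projection coefficients converge to their population values.

(a) Let $\mathcal S$ be the true specification and $\widehat m$ a minimizer. Replace each $\widehat m_j$, $j\notin\mathcal S$, by its empirical projection on the constants and the blocks in $\mathcal S$. This subtracts from the fit a vector $r$ orthogonal to those blocks and to the constants. With $\Delta=\sum_{j\notin\mathcal S}\Omega_j(\widehat m_j)$, the objective falls by at least

$$\lambda_n\{1-\kappa_K-o_P(1)\}\Delta-r^\top\epsilon/n.$$

Uniformly over $\widehat m$, $|r^\top\epsilon|/n\le O_P(n^{-1/2})\Delta$. Thus $\Delta=0$ with probability tending to one. Since $\lambda_n\to0$ and the Gram matrix is nonsingular, $\widehat m$ is consistent, so the true blocks are retained.

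(b) Let $\mathcal S,j,g$ attain $\kappa_K$. Take $m_i=g_i$ for $i\in\mathcal S$, and set the other components to zero. Let $g_i^{(n)}$ be the components of the empirical projection of $g$, and let $r$ be its residual vector.

Suppose $\widehat m$ has the correct specification and the stated accuracy. For $0<\tau<1$, add $\tau g$ to block $j$ and subtract $\tau$ times its empirical projection from the other terms. The fit changes by $\tau r$. Hence the loss has derivative $-r^\top\epsilon/n$ at $\tau=0$. By convexity, the sum of the norms changes by at most

$$\tau\Big[1+\sum_{i\in\mathcal S}\{\Omega_i(\widehat m_i-g_i^{(n)})-\Omega_i(\widehat m_i)\}\Big]\le\tau\{1-\kappa_K+2\eta\kappa_K+o_P(1)\}.$$

The $o_P(1)$ term depends only on the design, and the bound is negative with probability tending to one. If also $r^\top\epsilon>0$, then $\widehat m$ is not a minimizer for any $\lambda\ge0$. This last event has probability tending to $1/2$. ∎

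### B.2 Proof of Theorem 4.1

For $f\in V_K$, let $B_Kf$ be the $U_3$ component of the projection of $f(X_1)$ on $\mathbb R+U_2+U_3$. Thus, for some constant $\theta$ and some $g\in V_K$,

$$R_K\iota f=f(x)-\theta-g(y)-B_Kf(x,y).\tag{A-2}$$

Apply Definition 3.1 with $(\mathcal S,j)$ equal to $(\{1\},3)$, $(\{2,3\},1)$ and $(\{1\},2)$. For $f,g\in V_K$, this gives, in turn,

$$\Omega(\Pi_K(f\cdot Mg))\le\kappa_K\omega_K\Omega(f)\Omega(g),\tag{A-3}$$

$$\Omega_\otimes(B_Kf)\le\kappa_K\omega_K^{-1}\Omega(f),\tag{A-4}$$

$$\Omega(\Pi_KMf)\le\kappa_K\Omega(f).\tag{A-5}$$

For fixed $g$, the map $f\mapsto\Pi_K(f\cdot Mg)$ is symmetric on $V_K$. Its $L^2$ operator norm therefore equals its spectral radius, which is at most $\kappa_K\omega_K\Omega(g)$ by (A-3) and (F1). Evaluate its quadratic form at a unit vector $e\in V_K$. The functional $\ell_e(g)=\langle e^2,Mg\rangle$ then satisfies

$$\Omega^*(\ell_e)\le\kappa_K\omega_K.\tag{A-6}$$

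Assumption 2 also gives $\Omega((I\otimes\ell)w)\le\Omega^*(\ell)\Omega_\otimes(w)$, and likewise for $(\ell\otimes I)w$.

Let $\mathcal E$ be the set of bounded, compactly supported, centered functions of unit $L^2$ norm. Every open interval supports such a function. For $e\in\mathcal E$ and any $2\le p<\infty$, Assumption 1 provides unit vectors $e_K\in V_K$ with $e_K\to e$ in $L^p(\gamma)$.

**(a)** Fix $e\in\mathcal E$, and take $e_K\to e$ in $L^{2p_0}(\gamma)$. Define

$$T^{(K)}=\Pi_KM(I\otimes\ell_{e_K})B_K\Pi_K .$$

The weight $\omega_K$ cancels between (A-4) and (A-6). Together with (A-5) and (F1), this gives

$$\operatorname{spr}(T^{(K)})\le\kappa_K^3.\tag{A-7}$$

The left side no longer involves the penalty.

Put $q_K=M(e_K^2)-1$ and $q=M(e^2)-1$. Both are centered, and $q_K\to q$ in $L^{p_0}(\gamma)$. The operator $H_{q_K}$ annihilates functions of $x$ alone and maps functions of $y$ alone to constants. On $V_K\otimes V_K$ it equals $M(I\otimes\ell_{e_K})$. By (A-2),

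$$T^{(K)}=-\Pi_KH_{q_K}R_K\iota\Pi_K .$$

Lemma A.2 shows that $H_{q_K}\to H_q$ in norm and that $H_q$ is compact. The operators $\Pi_K$ converge strongly. So do the adjoints $\Pi_K\iota^*R_K$ of $R_K\iota\Pi_K$, by Lemma A.1. Consequently, $T^{(K)}$ converges in operator norm to

$$-\Pi H_qR\iota\Pi=\Pi M(1-\psi^e)J,\qquad\psi^e=\int\psi_t\,e(t)^2\,d\gamma(t).$$

The equality uses Lemma A.1 and the identity $\int q(y)c(x,y)^{-1}d\gamma(y)=\chi(x)\{\psi^e(x)-1\}$.

By (F2) and (A-7), this limit has spectral radius at most $\liminf\kappa_K^3$. Now let the support of $e$ shrink to a point $t$. Then $\psi^e\to\psi_t$ uniformly, and a second use of (F2) gives

$$\operatorname{spr}(T_t)\le\liminf_K\kappa_K^3\qquad\text{for every }t.$$

Lemma A.3 completes the proof of (a).

**(b)** Suppose $\kappa_K$ is bounded along a subsequence, and work along it. Let $f_K\to f\ne0$ be as in Assumption 3.

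Since $M$ is injective, some $e\in\mathcal E$ has $\langle e^2,Mf\rangle\ne0$. Take $e_K\to e$ in $L^4(\gamma)$. By (A-6), $|\ell_{e_K}(f_K)|\le\kappa_K\omega_K\Omega(f_K)$. Hence $\omega_K$ is bounded away from zero.

Fix $a\in\mathcal E$, and set $g_K(y)=\int a(x)B_Kf_K(x,y)\,d\gamma(x)\in V_K$. Assumptions 2 and 3, with (A-4), give

$$\|g_K\|_2\le\Omega(g_K)\le C\kappa_K/\omega_K.\tag{A-8}$$

So $g_K$ is bounded in $L^2(\gamma)$. Integrate (A-2) against $a(x)b(y)\,d\gamma\,d\gamma$, with $b$ bounded and compactly supported. Since $R_K\iota f_K\to R\iota f$ in $L^2(\mathbb P)$, it follows that $g_K$ converges weakly to

$$\langle a,f\rangle-F,\qquad F(y)=\int a(x)\,(R\iota f)(x,y)\,d\gamma(x).$$

If $s\ge1/2$, then $F=0$. Choose $a$ with $\langle a,f\rangle\ne0$. The centered functions $g_K$ then converge weakly to a nonzero constant, which is impossible.

If $s<1/2$, then $u=Jf/\chi$ is centered and nonzero, so it takes both signs. We can therefore choose $a\in\mathcal E$ with $au\ge0$ and $au\not\equiv0$. Then, for some $C>0$,

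$$F(y)=\int\frac{a(x)u(x)}{c(x,y)}\,d\gamma(x)\ge C^{-1}\exp\Big\{\frac{sy^2}{2(1-s)}-C|y|\Big\}.$$

Thus $MF(t)\to\infty$ as $t\to\infty$. On the other hand, (A-6) and (A-8) give $|\ell_{e_K}(g_K)|\le C\kappa_K^2$ for all unit $e_K\in V_K$. Let $e_K\to e$ in $L^4(\gamma)$. We find that $|\langle a,f\rangle-\langle e^2,MF\rangle|$ is bounded uniformly over $e\in\mathcal E$. Taking $e$ supported in $[t,t+1]$ and letting $t\to\infty$ gives a contradiction. ∎

### B.3 Proof of Theorem 4.2

(a) Project $f(X_1)$ on $\mathbb R+U_2+U_3$, and then project each component back on $U_1$. By Definition 3.1, the composite has $\Omega$-operator norm at most $\kappa_K^2$. It equals $\Pi_K\iota^*(I-R_K)\iota$, whose largest eigenvalue is $1-1/\mathcal V_K$. Now apply (F1). This operator dominates $A_K$ as a quadratic form, so Lemma A.4 gives $\mathcal V_K\to\infty$.

(b) For $f\in V_K$, write $P_Kf(X_1)=\theta+w$. By exchangeability, $P_Kf(X_2)=\theta+w'$, where $w'(x,y)=w(y,x)$. Both $\Omega_3(w)$ and $\Omega_3(w')$ are at most $\kappa_K\Omega(f)$.

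Let $Df$ and $D'f$ be the $U_1$ and $U_2$ components of the projection of $w$ on $\mathbb R+U_1+U_2$. For $w'$ they are interchanged. Definition 3.1 therefore gives

$$2\,\Omega((D\pm D')f)\le\kappa_K\Omega_3(w\pm w').$$

Add these two inequalities and use the parallelogram law:

$$4\,\Omega(Df)\le\kappa_K\{\Omega_3(w+w')+\Omega_3(w-w')\}\le2\sqrt2\,\kappa_K^2\,\Omega(f).$$

By (F1), $\kappa_K^2\ge\sqrt2\operatorname{spr}(D)$.

Projecting once more on $U_1$ shows that $A_K=D+\Pi_KMD'$. Moreover,

$$(1-|\rho|)\|D'f\|_2^2\le\operatorname{Var}\{Df(X_1)+D'f(X_2)\}\le\|f\|_2^2.$$

Hence $\|A_K-D\|_{\rm HS}\le\|M\|_{\rm HS}/\sqrt{1-|\rho|}$, uniformly in $K$. By (F4) and Lemma A.4, $\liminf\operatorname{spr}(D)\ge1-\varepsilon-C/\sqrt N$ for every $N$ and $\varepsilon$. Thus $\liminf\kappa_K^2\ge\sqrt2$. ∎

### B.4 Proof of Theorem 4.4

The column $h_d(X_2)$ contributes $|\rho|^d\le|\rho|$. For an interaction column,

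$$\operatorname{Cov}\{h_k(X_1)h_d(X_2),h_j(X_1)\}=\rho^d\int h_jh_kh_d\,d\gamma .$$

By the Hermite product formula, the integral vanishes unless $j=k+d-2i$ with $0\le i\le\min(k,d)$. In that case it equals

$$\frac1{\sqrt{d!}}\binom di\Big\{\frac{k!}{(k-i)!}\cdot\frac{j!}{(k-i)!}\Big\}^{1/2}\le\frac{K^{d/2}}{\sqrt{d!}}\binom di,$$

since $j,k\le K$. The column therefore contributes at most $(2|\rho|\sqrt K)^d/\sqrt{d!}$, which proves (a).

For (b) and (c), take $d=1$ and use $h_1h_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$. The choice $k=K-1$ gives (b). The choice $k=K$ contributes $|\rho|\sqrt K$ for all signs, which gives (c). ∎

### B.5 Proof of Theorem 4.5

For a polynomial $p$, put $\bar p(x)=\int p(x,y)\,d\gamma(y)$. If $p$ has degree at most $K$ in each variable, its $U_1$ component is $\Pi\bar p$. Hence $\mathcal V_K$ is the maximum of $\|\Pi\bar p\|_2^2/\|p\|_{\mathbb P}^2$ over nonzero such $p$.

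Let $z=(x-\rho y)/\sqrt{1-s}$. Under $\mathbb P$, the variables $z$ and $y$ are independent and standard normal. The generating function $e^{tz-t^2/2}$ gives

$$h_j(z)=(1-s)^{-j/2}\sum_{k+d+2i=j}\frac{\sqrt{j!}\,(-\rho)^ds^i}{\sqrt{k!\,d!}\;i!}\,h_k(x)h_d(y).\tag{A-9}$$

*Upper bound.* Write $p=\sum_{j\le K}b_j(y)h_j(z)$, so that $\|p\|_{\mathbb P}^2=\sum\|b_j\|_2^2$. By Cauchy–Schwarz,

$$\|\bar p\|_2^2\le\|p\|_{\mathbb P}^2\sum_{j\le K}\iint h_j(z)^2\,d\gamma(x)\,d\gamma(y).$$

By (A-9) and the multinomial theorem, the $j$th integral is

$$(1-s)^{-j}\sum_{k+d+2i=j}\frac{j!\,s^{d+2i}}{k!\,d!\,i!\,i!}\le\Big(\frac{1+3s}{1-s}\Big)^j.$$

Summing the geometric series gives the bound.

*Lower bound for all $\rho\ne0$.* Take $p=h_K(z)$. In (A-9), keep the term with $d=0$ and $i=\lfloor Ks/(1+2s)\rfloor$. By Stirling's formula, its squared coefficient is at least a constant times $K^{-1}\{(1+2s)/(1-s)\}^K$.

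*Lower bound for $s\le1/5$.* Put $d=\lfloor Ks/(1+3s)\rfloor\le K/8$ and $p_*=h_K(z)h_d(y)$, so that $\|p_*\|_{\mathbb P}=1$. The term $i=d$ in (A-9) and Stirling's formula give, for some $c_1>0$,

$$\|\Pi\bar p_*\|_2^2\ge\frac{K!\,s^{3d}}{(1-s)^K(K-3d)!\,(d!)^3}\ge\frac{c_1}{K^{3/2}}\Big(\frac{1+3s}{1-s}\Big)^K.\tag{A-10}$$

However, $p_*$ has degree $K+d$ in $y$. We remove the excess without changing $\bar p_*$.

Define the Wick polynomials $W_{jl}$ by

$$\sum_{j,l}\frac{\alpha^j\beta^l}{j!\,l!}W_{jl}(x,y)=\exp\Big\{\alpha x+\beta y-\frac{\alpha^2+2\rho\alpha\beta+\beta^2}2\Big\}.$$

They have three properties.

- $W_{jl}$ has degree $j$ in $x$ and $l$ in $y$.
- $\|W_{jl}\|_{\mathbb P}^2\le(j+l)!$, because Wick's formula expresses it as a sum of $(j+l)!$ products of correlations.
- $\overline W_{jl}=0$ for $l>j$, because integrating the generating function over $y$ leaves $\exp(\alpha x-\alpha^2/2-\rho\alpha\beta)$.

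Multilinearity of Wick products gives

$$p_*=\frac{(1-s)^{-K/2}}{\sqrt{K!\,d!}}\sum_{j=0}^K\binom Kj(-\rho)^{K-j}W_{j,K+d-j}.$$

Let $p$ consist of the terms with $j\ge d$. Then $p$ has degree at most $K$ in each variable, and $\bar p=\bar p_*$. Also,

$$\|p-p_*\|_{\mathbb P}\le(1-s)^{-K/2}\binom{K+d}d^{1/2}\sum_{j<d}\binom Kj|\rho|^{K-j}.$$

Since $d\le K/8$, the binomial theorem gives

$$\binom{K+d}d\le9^{K/8}(9/8)^K,\qquad\sum_{j<d}\binom Kj\le7^{K/8}(8/7)^K.$$

Finally, $(1-s)^{-1}\le5/4$ and $|\rho|^{K-j}\le5^{-7K/16}$. Combining these bounds,

$$\|p-p_*\|_{\mathbb P}\le\Big(\frac{5\cdot2^8\cdot9^9}{7^{14}}\Big)^{K/16}<(3/4)^{K/16}.$$

Thus $\|p\|_{\mathbb P}\le2$, and (A-10) proves the claim. ∎
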